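# A Structure Theorem for Binary Griesmer Codes, with Applications to Error Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary linear codes meeting the Griesmer bound were classified by Helleseth for $d\le 2^{k-1}$. We describe them for all $k$ and $d$. The associated minihyper is always a sum of blocks, each of which accounts for $h$ consecutive ones in the binary expansion of $-d \bmod 2^{k-1}$. Each block arises explicitly from a $2^{h-1}$-divisible code of length $(h-1)2^h+1$. As a consequence, we find the maximum rank of a binary Griesmer minihyper, which answers the binary case of a question of Guan, Li, Luo, Ma and Wang.

We then study the error coefficient, that is, the number of minimum-weight codewords. We give a closed formula for the smallest error coefficient of a binary Griesmer code with odd $d>(k-2)2^{k-1}$. In every dimension $k\ge2$, it is valid for more than 98% of the odd residues of $d$ modulo $2^{k-1}$.

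## I. Introduction

Let $C$ be a binary linear code with parameters $[n,k,d]_2$. The Griesmer bound [2] states that
$$n\ge g(k,d)=\sum_{i=0}^{k-1}\lceil d/2^i\rceil,$$
and $C$ is a *Griesmer code* if equality holds. The number $A_d(C)$ of codewords of weight $d$ is the *error coefficient* of $C$. For fixed $n,k,d$, it determines the asymptotic frame error rate (AFER) on the Gaussian channel under maximum likelihood decoding. We write $e(n,k,2)$ for the smallest error coefficient of an $[n,k]_2$ code with the largest possible minimum distance. Codes attaining it are called *AFER-optimal* [3].

Solé et al. [4] bounded error coefficients by linear programming, and Li et al. [5] did so by shortening and extension. Guan et al. [1] gave five iterative bounds for Griesmer optimal codes and tabulated $e(n,k,2)$ for $k\le5$. Where their bounds were not tight, they relied on classification results for Griesmer codes. They also showed that the rank of the associated minihyper affects the error coefficient, and asked for bounds on this rank.

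The available classifications are partial. Write
$$d=s2^{k-1}-\delta,\qquad 0\le\delta<2^{k-1}.\tag{1}$$
For $s=1$, Helleseth [8] proved that every binary Griesmer code is of Solomon–Stiffler (SS) type [6] or Belov type [7]. For $s\ge2$ there are further families [9], [10]. Helleseth [11] treated the cases in which $\delta$ has two ones, or no two adjacent ones, in its binary expansion. See [12] for related work on weighted minihypers. Kurz [13] recently proved a corresponding digit rule for divisible multisets. For arbitrary $d$, every power of $2$ dividing $d$ divides all weights [14], and this has been extended to other fields in a suitable form [15]–[17]. To our knowledge, no description of binary Griesmer codes for all $d$ was known.

**Our Contributions**

1. We prove that the binary Griesmer minihypers are exactly the sums of certain blocks (Theorem 3). A block covering $h$ digits of $\delta$ comes from a $2^{h-1}$-divisible code of length $1,5,17,49,\ldots$ for $h=1,2,3,4,\ldots$. For each $h$ this is a finite list that does not depend on $k$ or $d$. If $\delta$ has no three consecutive ones, only subspaces and cones over one Belov minihyper are needed. We also show that, for every nonzero weight $w$, the binary ones of $w-d$ are among those of $\delta$ (Corollary 1).

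2. If $\delta=\sum_i\lambda_i2^i$ in binary, we show that the minihyper has rank at most $\sum_i\lambda_i(i+1)$, with equality only for direct sums of subspaces (Theorem 4). This settles the rank question of [1] for $q=2$.

3. For odd $d$, we prove an iteration for the smallest error coefficient that is exact under a mild digit condition (Theorem 6). For $d>(k-2)2^{k-1}$, we obtain $e(g(k,d),k,2)$ in closed form for all odd $\delta$ when $k\le7$, and for more than 98% of the odd $\delta$ in every dimension (Theorem 7). We also correct two five-dimensional values in [1] (Example 2).

**Organization**

Section II translates Griesmer codes into nonnegative functions with integer Fourier coefficients. Section III proves the structure and rank theorems. Section IV treats error coefficients, and Section V concludes.

## II. Preliminaries

Throughout, $G$ is a binary vector space of dimension $k$ and $G^*$ is its dual. All dimensions are vector space dimensions.

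*Digit $v$* of an integer $N\ge0$ is the coefficient of $2^v$ in its binary expansion, and $\sigma(N)$ is the number of ones. A *run* is a maximal interval $[b,a)$ of positions with digit $1$. We put $N_{\ge v}=N-(N\bmod 2^v)$. These notions are applied to functions pointwise.

### A. Functions with integer Fourier coefficients

Write $f:G\to\mathbb Q$ as $f(y)=\sum_{p\in G^*}\hat f(p)(-1)^{p\cdot y}$. We call $f(0)$ the *height* and $\hat f(0)$ the *mean* of $f$. Let $\Lambda$ be the set of functions all of whose coefficients $\hat f(p)$ are integers. We use four standard facts.

**(F1)** If $A$ is an affine subspace of codimension $v$, then $2^v1_A$ lies in $\Lambda$ and has mean $1$.

**(F2)** The translate $f(w+\cdot)$ has coefficients $(-1)^{p\cdot w}\hat f(p)$. The restriction of $f$ to a hyperplane $p^\perp$ has coefficients $\hat f(q)+\hat f(q+p)$. The average $f/U$ of $f$ over the cosets of a subspace $U$ has coefficients $\hat f(p)$ for $p\in U^\perp$. We view $f/U$ as a function on $G/U$ or on $G$, and write $f/x$ for $f/\langle x\rangle$.

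**(F3)** If $f\in\Lambda$ is divisible by $2^v$, then $f/2^v \bmod 2$ is a Boolean function of degree at most $v$. Indeed, since $(-1)^{y_i}=1-2y_i$, every monomial of degree $j$ in the multilinear expansion of $f$ has coefficient divisible by $2^j$.

**(F4)** If $\hat f\ge0$, then $|f|\le f(0)$ and $f(y+y')\ge f(y)+f(y')-f(0)$. In particular, every $w$ with $f(w)=f(0)$ is a period of $f$.

### B. Tight functions

The following lemma is a form of the Griesmer bound.

**Lemma 1.** If $f\in\Lambda$ is nonnegative and has height $N$, then its mean is at least $\sigma(N)$.

*Proof:* We use induction on $N$, the case $N=0$ being clear. If $f$ vanishes nowhere, apply the hypothesis to $f-1$ and use $\sigma(N-1)+1\ge\sigma(N)$. If $f(x)=0$, apply it to $f/x$, which has height $N/2$ and the same mean. ∎

**Definition 1.** A nonnegative $\chi\in\Lambda$ of height $N$ is *tight* if its mean is $\sigma(N)$. We then write $K=\hat\chi$.

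- A *zero* is a vector $x\ne0$ with $\chi(x)=0$.
- A *hole* is a functional $p\ne0$ with $K(p)=0$.
- We say that $\chi$ *splits at $v$* if $\chi\bmod2^v\in\Lambda$.

We have $\sigma(N_1+N_2)\le\sigma(N_1)+\sigma(N_2)$, with equality exactly when there is no carry. Hence, if a tight function is a sum of two nonnegative members of $\Lambda$, then both are tight and their heights have no common one. Conversely, a sum of tight functions whose heights have no common one is tight. We use this without further mention.

**Lemma 2.** Let $\chi$ be tight of height $N$.

(1) We have $K\ge0$, so (F4) applies. The restriction of $\chi$ to $p^\perp$ is tight for every hole $p$, and $\chi/x$ is tight of height $N/2$ for every zero $x$.

(2) We have $\chi\bmod4=\epsilon_0+2\epsilon_11_H$, where $\epsilon_i$ is digit $i$ of $N$ and $H$ is a hyperplane. Thus $\chi$ splits at $0$, $1$ and $2$.

(3) If $N$ is even, the zeros span $G$.

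(4) Let $V$ be a subspace and $u\notin V$. If $\sum_V\chi-\sum_{u+V}\chi<2^k$, then $V^\perp\setminus u^\perp$ contains a hole.

*Proof:* (1) The restriction to $p^\perp$ has mean $\sigma(N)+K(p)$, so $K(p)\ge0$ by Lemma 1. The other claims follow from (F2).

(2) By (F3), $\chi\bmod2$ is constant. After subtracting it, $\chi/2\bmod2$ is affine. If its support $A$ is nonempty, then $2\cdot1_A\le\chi$ must be tight, which forces $A$ to be a linear hyperplane.

(3) If the zeros lay in a hyperplane $H$, then $2\cdot1_{G\setminus H}\le\chi$. But this function is not tight.

(4) The set $V^\perp\setminus u^\perp$ has $2^k/(2|V|)$ elements, and the sum of $K$ over it is $(\sum_V\chi-\sum_{u+V}\chi)/(2|V|)$. ∎

Parts (1)–(3) restate classical facts on shortened, residual and extended Griesmer codes and on their generation by minimum-weight codewords [14].

A *zero line* is a subspace $U=\{0,x,x',x''\}$ whose three nonzero elements are zeros. If $4\mid N$ and $k\ge2$, then every zero $x$ lies on a zero line, by part (3) applied to $\chi/x$.

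### C. Griesmer codes and minihypers

Let $\aleph$ be a multiset on $G^*\setminus\{0\}$, viewed as the columns of a generator matrix. Let $wt_\aleph(y)$ be the weight of the codeword with message $y\in G$. Given $d$ as in (1), put
$$K(0)=\sigma(\delta),\qquad K(p)=s-\aleph(p)\quad(p\ne0),$$
and let $\chi$ be the function with coefficients $K$.

**Lemma 3.** The multiset $\aleph$ generates a $[g(k,d),k,d]_2$ code if and only if $\chi$ is tight of height $2\delta$. In that case,
$$\chi(y)=2(wt_\aleph(y)-d)\qquad(y\ne0).\tag{2}$$

*Proof:* Since $g(k,d)=s(2^k-1)-2\delta+\sigma(\delta)$, the length is $g(k,d)$ exactly when $\chi(0)=2\delta$. Then $\chi(y)=2\delta-2(s2^{k-1}-wt_\aleph(y))$ for $y\ne0$, which is (2). So $\chi\ge0$ means that all these weights are at least $d$. The Griesmer bound excludes a larger minimum distance. ∎

For a Griesmer code, the restriction of $K$ to $G^*\setminus\{0\}$ is the *associated minihyper*. Its *rank* is the dimension of the span of its support. By (2), the zeros of $\chi$ are the minimum-weight codewords.

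Let $E_k(N)$ be the least number of zeros of a tight function of height $N$ on $G$. Since $\chi\ge0$ implies $K(p)\le K(0)$, every tight function of height $2\delta$ gives a code once $s\ge\sigma(\delta)$. This threshold is known; see [18] and the result of Bouyukliev discussed there. Therefore
$$e(g(k,d),k,2)=E_k(2\delta)\qquad\text{if }s\ge\sigma(\delta).\tag{3}$$
The condition holds whenever $d>(k-2)2^{k-1}$.

## III. The Structure of Binary Griesmer Codes

In this section, we prove two criteria for a tight function to split. They imply that the pieces which cannot be split have small rank.

### A. Descent along minimum-weight codewords

**Lemma 4.** Let $\chi$ be tight of even height $N<2^k$, with $k\ge2$. Let $M=N_{\ge v}$ for some $v$, and let $y\ne0$ satisfy $\eta=\chi(y)-M\ge0$. Then some zero $x\ne y$ satisfies
$$\chi(y+x)\le\max\{\eta-2,\ N\bmod4\}.$$

*Proof:* We use induction on $k$. A zero $x\ne y$ exists by Lemma 2(3). For $k=2$ any such zero works, since $\chi\le N<4$.

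Let $k\ge3$. If $M\ge2^{k-1}$, subtract $2^{k-1}1_{\{0,y\}}$ from $\chi$ and $2^{k-1}$ from $M$. This preserves $\eta$, $N\bmod4$ and all values outside $\{0,y\}$. So we may assume that $N<2^{k-1}$ or $M=0$.

Suppose that $y^\perp$ contains a hole $p$. Restrict $\chi$ to $p^\perp$, subtract $2^{k-1}1_{\{0\}}$ if $N\ge2^{k-1}$, and apply the induction hypothesis.

Otherwise, Lemma 2(4) gives $0\le\chi(y+x)\le N+\chi(y)-2^k$ for every zero $x\ne y$. Hence $N\ge2^{k-1}$, so $M=0$ and $\chi(y+x)\le\eta-2$. ∎

**Lemma 5.** Let $\chi$ be tight of height $N<2^k$, with $4\mid N$ and $k\ge3$. Let $M=N_{\ge v}$ for some $v$.

(1) Let $x$ be a zero and $y\notin\langle x\rangle$, and suppose that $\eta=\chi(y)+\chi(y+x)-M\ge0$. Then there is a zero line $\{0,x,x',x''\}$ not containing $y$ such that
$$\chi(y+x')+\chi(y+x'')\le\max\{\eta-4,\ N\bmod8\}.$$

(2) Let $0<\chi(y)<M$, and call a zero $x$ *good* if $\chi(y)+\chi(y+x)<M$. Then a good zero exists. Unless both $\chi(y)=M-4$ and $N\equiv4\pmod8$, some zero line contains two good zeros.

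*Proof:* Part (1) is Lemma 4 for $\chi/x$.

For (2), note that all values of $\chi$ are multiples of $4$. We may assume that some zero is not good. Choose such a zero $x$ with $t=\chi(y+x)$ minimal, and put $c=M-\chi(y)$, so that $t\ge c\ge4$. By (1),
$$\chi(y+x')+\chi(y+x'')\le\max\{t-c-4,\ N\bmod8\}.$$
If the right side is less than $t$, then $x'$ and $x''$ are good by minimality. Otherwise $t=c=4$ and $N\equiv4\pmod 8$. One term on the left is then $0$, which gives a good zero. ∎

### B. Splitting criterion I

**Lemma 6.** Let $\chi$ be tight. If a Boolean function $F$ of degree at most $v$ vanishes at $0$ and wherever $\chi<2^v$, then $F=0$.

*Proof:* We use induction on $v$, the case $v=0$ being clear. After subtracting $\chi\bmod2$, the height is even. For a zero $x$, the function $F+F(\cdot+x)$ has degree at most $v-1$. It vanishes at $0$ and wherever $\chi/x<2^{v-1}$, so it is zero. The zeros span $G$, and hence $F$ is constant. ∎

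**Theorem 1.** Let $\chi$ be tight of height $N$. Let $F$ be a Boolean function of degree at most $v$ that vanishes wherever $\chi<2^v$, and suppose that $F(0)$ is digit $v$ of $N$. Then $\chi$ splits at $v$, and $F$ is digit $v$ of $\chi$.

*Proof:* The second claim follows from the first by (F3) and Lemma 6. We prove the first by induction on $k$.

By Lemma 2(2), we may assume that $v\ge3$ and, after subtracting $\chi\bmod4$, that $4\mid N$. Suppose that $N\ge2^k$. Then $N<2^{k+1}$, because $2^{k+1}1_{\{0\}}$ is not tight. So $\chi-2^k1_{\{0\}}$ is tight with all values below $2^k$. Thus $\chi$ splits at $v$ if $v\ge k$, and otherwise we may replace $\chi$ by this function. The case $N<2^v$ is trivial. Hence we assume $2^v\le N<2^k$ and put $N_0=N\bmod2^v$.

**Step 1: A candidate for $\chi\bmod 2^v$.** Take a zero line $U=\{0,x_1,x_2,x_3\}$. Put $F_i=F+F(\cdot+x_i)$ and $F_U=\sum_{u\in U}F(\cdot+u)$. By induction:

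- $\chi/x_i$ splits at $v-1$, and its digit $v-1$ is $F_i$;
- $\chi/U$ splits at $v-2$, and its digit $v-2$ is $F_U$.

Let $\alpha_i=(\chi/x_i)\bmod2^{v-1}$ and $\alpha_U=(\chi/U)\bmod2^{v-2}$. The function $\alpha_i$ is tight and vanishes at $x_j$ for $j\ne i$. Hence $\alpha_i/U$ is tight of height $N_0/4<2^{v-2}$. It is congruent to $\chi/U$ modulo $2^{v-2}$, so it equals $\alpha_U$.

The hyperplanes $x_i^\perp$ cover $G^*$ and meet pairwise in $U^\perp$. Therefore
$$\alpha=\alpha_1+\alpha_2+\alpha_3-2\alpha_U$$
has the same coefficients as $\alpha_i$ on $x_i^\perp$. So $\alpha\in\Lambda$ has height $N_0$, mean $\sigma(N_0)$ and nonnegative coefficients. In particular, $|\alpha|<2^v$.

In the same way, $\chi=\sum_i\chi/x_i-2\chi/U$. Hence
$$\beta:=\chi-\alpha\equiv2^{v-1}(F_1+F_2+F_3+F_U)\equiv0\pmod{2^v}.$$
Since $\beta>-2^v$, it is nonnegative, and its height and mean show that it is tight. Where $\beta=0$, we have $\chi<2^v$ and so $F=0$. By (F3) and Lemma 6, applied to $\beta$ and $F+\beta/2^v$, we get
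$$F\equiv\beta/2^v\pmod2.\tag{4}$$

**Step 2: $\alpha\ge0$.** Suppose that $\alpha(z)<0$. By (4), digit $v$ of $\chi(z)$ differs from $F(z)$. The induction hypothesis applies on $p^\perp$ for every hole $p$, so $z^\perp$ contains no hole. Lemma 2(4) now gives $\chi(u)<\chi(z)$ for all $u\notin\{0,z\}$. Consequently $z$ is the only point where $\alpha$ is negative.

If $v=k-1$, then $\beta$ has height $2^v$, so $\beta(z)=2^v$. Then $F(z)=1$ and $\chi(z)<2^v$, a contradiction.

If $v\le k-2$, then $\psi=\alpha+2^{k-1}1_{\{0,z\}}$ is tight and $2^{k-2}<\psi(z)<2^{k-1}$. Lemma 5(2), with $M=2^{k-1}$, gives a zero $x$ of $\psi$ such that
$$2^{k-3}<(\psi/x)(z)<2^{k-2}.$$
But digit $k-3$ of the height $2^{k-2}+N_0/2$ of $\psi/x$ is $0$. This contradicts the induction hypothesis with $F=0$.

Thus $0\le\alpha<2^v$, and $\alpha=\chi\bmod2^v$. ∎

For a tight function of height $2^{a-1}\le N<2^a$, we put
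$$Y(\chi)=\{y:\chi(y)\ge2^{a-1}\}.$$

**Corollary 1.** Let $\chi$ be tight of height $2^{a-1}\le N<2^a$.

(1) If digit $v$ of $N$ is $0$, then digit $v$ of $\chi$ vanishes identically, and $\chi$ splits at $v$ and $v+1$.

(2) If $N=2^{a-1}$, then $\chi=N1_V$ for a subspace $V$ of codimension $a-1$.

(3) Let $a\ge2$. If digit $a-2$ of $N$ is $0$, or if $\chi\ge2^{a-2}$ on a subspace $V$ of codimension $a-2$, then $Y(\chi)$ is a subspace of codimension $a-1$.

(4) If $k\ge a+1$, then $Y(\chi)$ is a subspace of codimension at least $a-1$.

*Proof:* Part (1) is Theorem 1 with $F=0$. Part (2) follows from (1) and (F4).

If $Y(\chi)$ contains a subspace $Y_0$ of codimension $a-1$, then $Y(\chi)=Y_0$, because $\chi-2^{a-1}1_{Y_0}$ is tight of height less than $2^{a-1}$. So (3) follows from (1) and (2), applied to $\chi$ or to $\chi-2^{a-2}1_V$.

For (4), it remains to show that $z=y+y'\in Y(\chi)$ for distinct nonzero $y,y'\in Y(\chi)$. Let $V=\langle y,y'\rangle$. As long as $k\ge a+2$, Lemma 2(4) gives a hole $p\in V^\perp$, and we restrict to $p^\perp$. So assume $k=a+1$. Then $\chi-2^{a-1}1_V+2^a1_{\{0,z\}}$ is tight, and digit $a-1$ of its height is $0$. By (1), digit $a-1$ of $\chi(z)+2^{a-1}$ is $0$, as required. ∎

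By (2) of Lemma 3, part (1) says that the binary ones of $w-d$ are among those of $\delta$, for every nonzero weight $w$ of a Griesmer code. The divisibility theorem of [14] concerns the digits below the lowest one of $\delta$.

### C. Tight functions in dimension $a+1$

The following proposition is the key step.

**Proposition 1.** Let $\chi$ be tight of height $2^{a-1}\le N<2^a$, with $k=a+1$, and put $\tau=2^{a-2}$. Then one of the following holds.

- *Type I:* $Y(\chi)$ has dimension $2$.
- *Type II:* $Y(\chi)=\{0,w\}$, where $w\ne0$ and $\chi(w)\ge3\tau$.

*Proof:* We use induction on $a$. If $a\le3$ or $N<3\tau$, then $\chi$ splits at $a-1$, so it has type I by Corollary 1(2). Hence we assume that $a\ge4$ and $3\tau\le N<4\tau$. After subtracting $\chi\bmod4$, all values are multiples of $4$. Note that $2^k=8\tau$.

For a zero $x$, an *$x$-pair* is a coset of $\langle x\rangle$. We put
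$$\chi_x(y)=\chi(y)+\chi(y+x),\qquad Y_x=\{y:\chi_x(y)\ge2\tau\}.$$
The induction hypothesis applies to $\chi/x$, and we give $x$ the type of $\chi/x$. In type I, the subspace $Y_x$ consists of four $x$-pairs. In type II, it consists of $\langle x\rangle$ and one further $x$-pair, with sum at least $3\tau$, which we call the *heavy pair* of $x$. We need two observations.

**(O1)** Let $U$ be a zero line through $x$. The sum of $\chi$ over any coset of $U$ is at most $N$. By Corollary 1(4), the cosets with sum at least $2\tau$ form a subspace $Y_U$, and there are at most four of them. Moreover, $Y_x\subseteq Y_U$ and $Y_x\cap U=\langle x\rangle$. So if $x$ has type I, then $Y_U$ consists of four cosets, and $Y_x$ meets each in exactly one $x$-pair.

**(O2)** If $\chi\ge\tau$ on a two-dimensional subspace $V$ and $p\in V^\perp$ is a hole, then $p^\perp$ contains a nonzero point of $Y(\chi)$. This is Corollary 1(3) on $p^\perp$.

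By Corollary 1(4), we have two cases to exclude.

**Case A: $Y(\chi)=\{0\}$.** If $a=4$, then $N=12$ and the mean is $2$. So $\chi$ equals $4$ at thirteen nonzero points and vanishes at the others. Parseval's identity gives $\sum K^2=11<12=\sum K$, which is impossible. Hence $a\ge5$ and $\tau\ge8$.

Both values in a heavy pair lie strictly between $\tau$ and $2\tau$. The heavy pairs of two zeros on a zero line $U$ lie in different cosets of $U$. Otherwise they would share a point $y$, and $6\tau\le\chi(y)+N<6\tau$.

Choose a zero $x$ and a point $y\in Y_x\setminus\langle x\rangle$ for which $\chi_x(y)=2\tau+\eta$ is as small as possible. If $x$ has type I, put
$$\gamma=\chi_x-2\tau1_{Y_x},\qquad Y'=\{t:\gamma(t)\ge\tau\}.$$
Then $\gamma/2$ is tight on $G/\langle x\rangle$. By Corollary 1(4), $Y'/\langle x\rangle$ is a subspace of dimension at most $3$.

**Case A.1: $\eta>0$ or $8\mid N$.** Take the zero line $U=\{0,x,x',x''\}$ given by Lemma 5(1) with $M=2\tau$. Since $\chi(y),\chi(y+x)\le2\tau-4$, every $x'$-pair and every $x''$-pair in $y+U$ has sum less than $2\tau+\eta$. By minimality, $Y_{x'}$ and $Y_{x''}$ miss $y+U$. By (O1), both $x'$ and $x''$ have type II. Their heavy pairs $\{y_2,y_2+x'\}$ and $\{y_3,y_3+x''\}$ lie in the two remaining nontrivial cosets in $Y_U$.

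Suppose that $x$ has type I. Each of these pairs has exactly one point in $Y_x$, say $y_2$ and $y_3$. Then $y_2+x'$ and $y_3+x''$ lie in $Y'$. Their sum $y_2+y_3+x$ lies in $Y_x\cap(y+U)=\{y,y+x\}$. Thus $\eta=\gamma(y)\ge\tau$. By minimality $\chi_x(y_2)\ge3\tau$, so the sum of $\chi$ over $y_2+U$ exceeds $4\tau$. This contradicts (O1).

Suppose that $x$ has type II. Name its heavy pair so that $\chi(y)\le\chi(y+x)$. Since $y+y_2+y_3\in U$, we can choose $y_2$ and $y_3$ within their pairs so that $V=\{0,y,y_2,y_3\}$ is a subspace. Then
$$\sum_V\chi-\sum_{x+V}\chi\le N+\chi(y_2)+\chi(y_3)<8\tau.$$
By Lemma 2(4), $V^\perp$ contains a hole. This contradicts (O2).

**Case A.2: $\eta=0$ and $N\equiv4\pmod8$.** Here $x$ has type I, and we may assume $\chi(y+x)\le\tau$. By Lemma 2(2), $\gamma/2=2\cdot1_H+\gamma_1$, where $H$ is a hyperplane containing $x$, and $\gamma_1$ is tight and divisible by $4$. Since $\gamma(y)=0$, we have $y\notin H$ and $\gamma_1(y)=0$. Thus $\theta=\gamma_1/y$ is tight of even height $(N-2\tau-4)/4$ on $\bar G=G/\langle x,y\rangle$. Let $\{0,z\}$ be the image of $Y_x$ in $\bar G$.

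Let $u\ne z$ be a zero of $\theta$, and let $x'$ and $x''=x'+x$ be its two lifts outside $H$. Then $\chi_x(x')=0$ and $\chi_x(y+x')=4$. So $U=\{0,x,x',x''\}$ is a zero line, and we may assume that $\chi(y+x')=4$ and $\chi(y+x'')=0$. The two $x''$-pairs in $y+U$ have sums $\chi(y)$ and $\chi(y+x)+4$, both below $2\tau$. Hence $x''$ has type II.

By (O1), the heavy pair of $x''$ consists of a point of $Y_x\setminus\langle x,y\rangle$ and a point $t_u\notin Y_x$. We have $\gamma(t_u)\ge\chi(t_u)>\tau$, and $t_u$ maps to $u+z$. Therefore all zeros of $\theta$ lie in the span of $z$ and the image of $Y'$. By Lemma 2(3), $a-1=\dim\bar G\le4$.

It follows that $a=5$, $\tau=8$ and $N=28$. Now $\theta$ has height $2$ and eight zeros. So the points $t_u$ represent all seven nonzero elements of $Y'/\langle x\rangle$. As $\gamma\le12$, they satisfy $\chi(t_u)=12$ and $\chi(t_u+x)=0$.

If three of these points had sum $x$, the restriction of $\chi$ to their span would have the Fourier coefficient $(28-36)/8<0$. This is impossible, since $K\ge0$. So the seven points, together with $0$, form a three-dimensional subspace. Corollary 1(3) gives $Y(\chi)\ne\{0\}$, a contradiction.

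**Case B: $Y(\chi)=\{0,w\}$ with $w\neq0$ and $\chi(w)<3\tau$.** Suppose first that $\chi(w)=N-\tau$. Since $\chi(w)<N$, some $p\notin w^\perp$ has $K(p)\ge1$. On $p^\perp$, the function $\chi(w+\cdot)$ has mean $\sigma(N)-K(p)\le\sigma(N-\tau)$, so it is tight. By Corollary 1(3), $\chi(w+y)\ge2\tau$ for some nonzero $y\in p^\perp$. This gives a third point of $Y(\chi)$, a contradiction.

If $\chi(w)=3\tau-4$, then Corollary 1(1) forces $N=4\tau-4$, which is the case just excluded. So Lemma 5(2), with $y=w$ and $M=3\tau$, gives a zero line $U$ with two good zeros $x'$ and $x''$. Both have type I.

Let $T=\{y:\chi(y)\ge\tau\}\setminus\{w\}$. We claim that $T$ contains no two-dimensional subspace $V$. Otherwise (F4) gives
$$\sum_V\chi-\sum_{w+V}\chi\le4(N-\chi(w))<8\tau.$$
Then $V^\perp\setminus w^\perp$ contains a hole, contrary to (O2).

Let $D$ be the set of holes in $w^\perp$. By Lemma 2(4), it spans $w^\perp$. For $p\in D$, apply the induction hypothesis to $\chi-2\tau1_{\{0,w\}}$ on $p^\perp$. The set $Y$ of this function is $T\cap p^\perp$, so type I is excluded by the claim. Hence
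$$T\cap p^\perp=\{0,t_p\},\qquad t_p\neq 0,\qquad\chi(t_p)\ge3\tau/2.\tag{5}$$

**Case B.1: Some $z$ lies in no $p^\perp$ with $p\in D$.** Put $V=\langle w,z\rangle$. Then $V^\perp$ contains no hole, so $\alpha=\chi-2\tau1_V$ has nonnegative coefficients. Choose $p,p'\in D$ with $p'\cdot t_p=1$. The points $t_p$ and $t_{p'}$ are distinct and lie outside $V$. By (F4),
$$\alpha(t_p+t_{p'})\ge3\tau-(N-2\tau)>\tau>\alpha(w).$$
Thus $\langle t_p,t_{p'}\rangle\subseteq T$, contrary to the claim.

**Case B.2: Every point lies in some $p^\perp$ with $p\in D$.** By (5), no two nonzero points of $T$ differ by $w$. Let $Q$ and $Q+w$ be the two cosets in $Y_U$ other than $U$ and $w+U$.

Each of them contains at most one point of $T$. Indeed, suppose that one contains $t,t+x\in T$ with $0\ne x\in U$. Then $t,w\in Y_x$, so $t+w\in Y_x$. Hence $t+w$ or $t+x+w$ lies in $T$, which is impossible.

By (O1), $Y_{x'}$ meets each of $Q$ and $Q+w$ in a pair with sum at least $2\tau$. Such a pair contains a point of $T$. The same holds for $Y_{x''}$. So the unique points $t\in T\cap Q$ and $t'\in T\cap(Q+w)$ lie in $Y_{x'}\cap Y_{x''}$. Therefore
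$$t+t'+w\in Y_{x'}\cap Y_{x''}\cap U=\{0\}.$$
Thus $t$ and $t'$ differ by $w$, a final contradiction. ∎

### D. Splitting criterion II

**Theorem 2.** Let $\chi$ be tight of height $N<2^k$, and let $v\ge1$. If some $w\ne0$ satisfies
$$N_{\ge v}\le\chi(w)<N_{\ge v}+2^{v-1},$$
then $\chi$ splits at $v$.

*Proof:* We use induction on $k$. The case $N<2^v$ is trivial. If $N\ge2^{k-1}$, we subtract $2^{k-1}1_{\{0,w\}}$, which affects neither the hypothesis nor $\chi\bmod2^v$. So assume $N<2^{k-1}$. By Corollary 1(1), we may also assume that digit $v$ of $N$ is $1$, so that $v\le k-2$.

If $v=k-2$, then Proposition 1 applies, and $w$ rules out type II. Hence $\chi\bmod2^v=\chi-2^v1_{Y(\chi)}$ lies in $\Lambda$.

Now let $v\le k-3$, and put $\beta=\chi_{\ge v}$. By Lemma 2(4), the set $D$ of holes in $w^\perp$ spans $w^\perp$. For $p\in D$, the restriction of $\beta$ to $p^\perp$ is tight by induction. It has period $w$, since $\beta(w)=\beta(0)$.

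The points lying in no such $p^\perp$ form either the empty set or a single pair $\{z,z+w\}$. Let $f$ be the function on $G/\langle w\rangle$ induced by $\beta$, with value $0$ on this pair if it exists. By (F2), $\hat f(q)+\hat f(q+p)$ is an integer for all $q\in w^\perp$ and $p\in D$. Therefore
$$\hat f(q)\equiv(-1)^r\hat f(0)\pmod1\quad\text{if $q$ is a sum of $r$ elements of $D$.}$$

- If $z$ does not exist, then an odd number of elements of $D$ have sum $0$. So the coefficients of $f$ all lie in $\mathbb Z$ or all lie in $\frac12+\mathbb Z$. Hence $f$ or $f+2^{k-2}1_{\{0\}}$ lies in $\Lambda$.
- If $z$ exists, then $(-1)^r=(-1)^{q\cdot z}$. Hence $f-(\sum f)1_{\{z\}}$ lies in $\Lambda$.

These functions are divisible by $2^v$, and $2^{v+1}\mid2^{k-2}$. So (F3) gives a Boolean function $F$ on $G$, of degree at most $v$ and with period $w$, that equals digit $v$ of $\chi$ outside $\{z,z+w\}$. By Theorem 1, it remains to show that $\chi\ge2^v$ on this pair when it exists.

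Since $F(0)=1$, the minimum distance of Reed–Muller codes [21] shows that $F$ has weight at least $2^{k-v}\ge8$. So some $u\notin V=\langle w,z\rangle$ has $\chi(u),\chi(u+w)\ge2^v$. As $V^\perp$ contains no hole, Lemma 2(4) and (F4) give
$$2^{v+1}\le N+\chi(w)+\chi(z)+\chi(z+w)-2^k\le2N+2\chi(z)-2^k<2\chi(z).$$
The same argument applies to $z+w$. ∎

### E. Classification and rank

The following construction is an instance of projective duality for codes [19].

**Definition 2.** Let $1\le b<a\le k$, $h=a-b$ and $\ell_h=(h-1)2^h+1$. Let $P\subseteq G^*$ be a subspace of dimension $a$. Let $\phi:P\to\mathbb F_2^{\ell_h}$ be a linear map whose image is a $2^{h-1}$-divisible code with no zero coordinate. The *block of type $[b,a)$* defined by $\phi$ is
$$\Im(p)=h-\frac{wt(\phi(p))}{2^{h-1}}\quad(p\in P),\qquad\Im(p)=0\quad(p\notin P).$$

**Theorem 3.** Let $d$ be as in (1). A multiset $\aleph$ on $G^*\setminus\{0\}$ generates a $[g(k,d),k,d]_2$ code if and only if
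$$\aleph(p)=s-\Im_1(p)-\cdots-\Im_r(p)\qquad(p\ne0)$$
for blocks $\Im_j$ whose types partition the set of positions of the ones of $2\delta$.

*Proof:* For a block, put $W=P^\perp$. The coordinates of $\phi$ are the maps $p\mapsto p\cdot y_i$ for certain $y_i\notin W$. On $P$ we have $\Im(p)=1-2^{-h}+2^{-h}\sum_i(-1)^{p\cdot y_i}$. So the function with coefficients $\Im$ is
$$2^b\Big((2^h-1)1_W+\sum_{i=1}^{\ell_h}1_{y_i+W}\Big).\tag{6}$$
It is nonnegative, with height $2^a-2^b$ and mean $h$. The divisibility condition says exactly that it lies in $\Lambda$. Thus it is tight, and sufficiency follows from Lemma 3.

Conversely, let $\chi$ be tight of height $2\delta$. For consecutive positions $b<a$ at which $\chi$ splits, consider the *piece*
$$\psi=(\chi\bmod2^a)-(\chi\bmod2^b).$$
The pieces are tight and have sum $\chi$. By Corollary 1(1), a nonzero piece has height $2^a-2^b$. It is divisible by $2^b$, and it splits at no $v$ with $b<v<a$.

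We claim that the periods of $\psi$ form a subspace of codimension at most $a$. Factor out the periods, so that $\psi(w)<\psi(0)$ for all $w\ne0$, and suppose that the dimension exceeds $a$. Restricting to hyperplanes given by holes, we reach dimension $a+1$. Proposition 1 then gives $w\ne0$ with $2^{a-1}\le\psi(w)<\psi(0)$. Let $v-1$ be the highest digit in which $\psi(w)$ and $\psi(0)$ differ. Then $b<v<a$, and $\psi$ splits at $v$ by Theorem 2. This contradiction proves the claim.

Since $a\le k$, the piece $\psi$ is constant on the cosets of some subspace $W$ of codimension $a$. The values of $\psi/2^b$ on the nontrivial cosets are nonnegative integers with sum $h2^h-(2^h-1)=\ell_h$. Hence $\psi$ has the form (6). ∎

**Example 1.** A block with $h=1$ is a $b$-dimensional subspace, as in the SS construction. For $h=2$, the vectors $y_1,\ldots,y_5\in G/W$ are nonzero and have sum $0$. There are two possibilities.

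- Two of them coincide. Then the block is a sum of two subspaces, of dimensions $b$ and $b+1$.
- They span a four-dimensional space. Then the block equals $2$ on a subspace of $P$ of dimension $a-4$, equals $1$ on ten cosets of that subspace, and vanishes elsewhere. This is a cone over the ten-point Belov minihyper in $PG(3,2)$.

Hence, if $\delta$ has no three consecutive ones, every Griesmer minihyper is a sum of subspaces and such cones.

**Theorem 4.** Let $\delta=\sum_i\lambda_i2^i$ in binary, and put $R=\sum_i\lambda_i(i+1)$. The minihyper associated with a $[g(k,d),k,d]_2$ code has rank at most $R$. Equality holds if and only if it is a sum of independent subspaces of dimensions $i+1$, where $\lambda_i=1$. For $s\ge\sigma(\delta)$, the maximum rank is $\min\{k,R\}$.

*Proof:* We use the pieces from the preceding proof. A piece with $h=1$ is a subspace of dimension $b$. A piece with $h\ge2$ has $b\ge2$, because $\chi$ splits at $2$. Its rank is at most $a$, and $a<b+(a-1)\le\sum_{u=b}^{a-1}u$. Adding these bounds gives the inequality and the equality case. Finally, subspaces of the stated dimensions can be chosen to span a space of dimension $\min\{k,R\}$. ∎

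## IV. Error Coefficients of Binary Griesmer Codes

### A. A lower bound for all distances

**Theorem 5.** Let $[b_j,a_j)$ be the runs of $2\delta$, and put $h_j=a_j-b_j$. Every $[g(k,d),k,d]_2$ code $C$ satisfies
$$A_d(C)\ge2^k-1-\sum_j\big(2^{k-a_j}(\ell_{h_j}+1)-1\big).$$

*Proof:* The function (6) is positive at no more than $2^{k-a}(\ell_h+1)-1$ nonzero points. The sum of these numbers does not decrease when two adjacent types are merged, because
$$2^{h'}(\ell_h+1)+(\ell_{h'}+1)\le\ell_{h+h'}+1\qquad(h,h'\ge1).$$
Now apply Theorem 3 and (2). ∎

### B. An exact iteration for odd distances

Write $Z(\chi)=\{y:\chi(y)=0\}$. By Lemma 2(2), this set lies outside a hyperplane whenever the height is $2$ modulo $4$.

**Lemma 7.** Let $\chi$ be tight of even height $N<2^k$. Every $y\in Z(\chi)$ lies in an affine subspace of codimension at most $\sigma(N)$ that is contained in $Z(\chi)$.

*Proof:* We use induction on $N$, the case $N=0$ being clear. If $N\equiv2\pmod4$, write $\chi=2\cdot1_H+\chi'$, and intersect the subspace for $\chi'$ with $G\setminus H$. If $4\mid N$, choose another zero $x$ on a zero line through $y$. Then $y$ is a zero of $\chi/x$, and we pull back the subspace for $\chi/x$. ∎

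The next construction exchanges parts of a subspace for affine subspaces. Similar exchanges are used to construct divisible point sets [20].

**Lemma 8.** Let $b<a\le k$ and $h=a-b$. Let $\alpha$ be tight of height $N'<2^b$, with $N'\equiv2\pmod4$. Suppose that $Z(\alpha)$ contains $h$ distinct cosets of a subspace $S$ of codimension $b$. Then there is a tight $\chi$ of height $N'+2^a-2^b$ with
$$|Z(\chi)|=|Z(\alpha)|-h2^{k-b-1}.$$
If $Z(\alpha)$ is a union of cosets of $S$, then $Z(\chi)$ is a union of cosets of a subspace of codimension $a$.

*Proof:* Let the cosets be $c_1+S,\ldots,c_h+S$. Since $Z(\alpha)$ lies outside a hyperplane $H$, we have $S\subseteq H$, and so $S\cap Z(\alpha)=\emptyset$. Choose hyperplanes $S_1,\ldots,S_h$ of $S$ whose intersection $W$ has codimension $a$ in $G$. Each set
$$B_i=(S\setminus S_i)\cup(c_i+S_i)$$
is a union of two cosets of $S_i$, and hence an affine subspace of codimension $b$. Put
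$$\beta=2^b\Big(\sum_{i=1}^h1_{B_i}-1_S\Big)+2^a1_W.$$
The sets $B_i$ cover $S\setminus W$, so $\beta\ge0$. By (F1), $\beta$ is tight of height $2^a-2^b$. Outside $S$, its support is the disjoint union of the sets $c_i+S_i$. Thus $\chi=\alpha+\beta$ has the required properties. ∎

**Theorem 6.** Let $N=N'+2^a-2^b$, where $b<a\le k$, $0<N'<2^{b-1}$ and $N'\equiv2\pmod4$. With $h=a-b$, we have
$$E_k(N)\ge E_k(N')-h2^{k-b-1},$$
and equality holds if $h\le2^{b-\sigma(N')}$.

*Proof:* By Corollary 1(1), a tight function of height $N$ is a sum $\alpha+\beta$ of tight functions, where $\alpha$ has height $N'$ and $2^b\mid\beta$. The zeros of $\alpha$ lie outside a hyperplane $p^\perp$. The sum of $\beta$ outside $p^\perp$ is $2^{k-1}(h-\hat\beta(p))\le2^{k-1}h$. So $\beta$ is positive on at most $h2^{k-b-1}$ zeros of $\alpha$, which proves the inequality.

For equality, take $\alpha$ with $E_k(N')$ zeros. By Lemma 7, $Z(\alpha)$ contains $2^{b-\sigma(N')}$ cosets of a subspace of codimension $b$. Now apply Lemma 8. ∎

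It follows that one finite table determines $E_k(2\delta)$ in all dimensions, for all but an arbitrarily small fraction of the odd $\delta$.

**Corollary 2.** For every $\varepsilon>0$, there is a $B$ with the following properties. For every $k\ge2$ and all but a fraction $\varepsilon$ of the odd $\delta<2^{k-1}$, repeated use of the equality in Theorem 6 reduces $E_k(2\delta)$ to some $E_k(N')$ with $0<N'<2^B$. Moreover, $2^{-k}E_k(N')$ is constant for $k\ge B^2$.

*Proof:* Choose the digits $2,3,\ldots$ of $2\delta$ independently and uniformly. Truncation at position $k$ can only shorten or delete runs. A run following the $z$-th zero digit, where $z\ge2$, satisfies the condition of Theorem 6 if its length is at most $2^z$. This fails with probability at most $2^{-2^z}$.

Choose $z_0\ge2$ with $\sum_{z\ge z_0}2^{-2^z}<\varepsilon/2$. Then choose $B$ so that the $z_0$-th zero digit occurs before position $B$ with probability greater than $1-\varepsilon/2$. This proves the first claim. By Theorem 4, every tight function of height $N'$ factors through a quotient of dimension $B^2$ when $k\ge B^2$. This proves the second. ∎

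### C. A closed formula for odd distances

**Lemma 9.** For $2\le m\le k$, we have $E_k(2^m-2)=m2^{k-m}$. This value is attained by a function whose zero set is a union of cosets of a subspace of codimension $m$.

*Proof:* For a linear surjection $\pi:G\to\mathbb F_2^m$, the function $2(wt(\pi(y))-1)+2^m1_{\ker\pi}(y)$ is tight of height $2^m-2$. Its zero set consists of $m$ cosets of $\ker\pi$.

For the lower bound we use induction on $m$, the case $m=2$ being clear. Write $\chi=2\cdot1_H+\chi'$, and take a zero $x$ of $\chi$, so that $x\notin H$. The function $\chi'/x$ is tight of height $2^{m-1}-2$. It has at least $(m-1)2^{k-m}$ zeros, all outside a hyperplane $H'$ containing $x$. Each has one lift outside $H$, and this lift is a zero of $\chi$. Lemma 7, applied at $x$, gives at least $2^{k-m}$ further zeros inside $H'$. ∎

For odd $d$ and $k\ge2$, we decompose $2\delta$ into its runs:
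$$2\delta=(2^m-2)+\sum_{j=1}^r(2^{a_j}-2^{b_j}),\qquad2\le m<b_1<a_1<\cdots<b_r<a_r.$$
For $0\le j\le r$, put
$$L_j=m2^{k-m}-\sum_{i=1}^j(a_i-b_i)2^{k-b_i-1}.$$

**Theorem 7.** Let $d$ be odd and $k\ge2$.

(1) Every $[g(k,d),k,d]_2$ code $C$ satisfies $A_d(C)\ge L_r$.

(2) Suppose that $s\ge\sigma(\delta)$ and
$$L_j\ge L_{j-1}/2\qquad(1\le j\le r).\tag{7}$$
Then $e(g(k,d),k,2)=L_r$.

(3) Condition (7) holds for all odd $\delta<2^{k-1}$ if $k\le7$, and for more than 98% of them for every $k$.

*Proof:* Part (1) follows from Lemma 9 and the inequality in Theorem 6.

For (2), put $n_j=L_{j-1}2^{b_j-k}$. Condition (7) says that $a_j-b_j\le n_j$. Start with the function of Lemma 9 and add the runs in order. Before step $j$, the zero set is a union of $n_j$ cosets of a subspace of codimension $b_j$. So Lemma 8 applies at every step. The final function has $L_r$ zeros, and equation (3) gives the claim.

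For part (3), note that $n_j$ does not depend on $k$. Choose the digits at random as in Corollary 2. The value $m$ then has probability $2^{1-m}$. Regard each position $b>m$ that follows a zero digit as the start of a possibly empty run, with its number $n$ defined as above.

The first such position is $b=m+1$, where $n=2m$. If a run has length $h\le n$, then the next value of $n$ is $(n-h/2)2^{h+1}\ge2n$. So the first violation of (7) needs a run of length at least $5$ starting at some $b\ge3$, which requires $k\ge8$.

A run has length greater than $n$ with probability $2^{-n-1}$. Hence (7) fails with probability at most
$$\sum_{m\ge2}2^{1-m}\sum_{i\ge1}2^{-m2^i-1}\le\frac{16}{15}\sum_{m\ge2}8^{-m}=\frac2{105}<0.02.$$
This completes the proof. ∎

The proof of (2) constructs the AFER-optimal codes explicitly. Table I lists the values in dimensions five and six.

**Table I.** The values $e(g(k,d),k,2)$ for odd $d$ and $s\ge\sigma(\delta)$

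| $d\bmod2^{k-1}$ | 1 | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 | 19 | 21 | 23 | 25 | 27 | 29 | 31 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $k=5$ | 5 | 12 | 11 | 15 | 8 | 14 | 12 | 16 | | | | | | | | |
| $k=6$ | 6 | 20 | 20 | 28 | 15 | 27 | 23 | 31 | 10 | 24 | 22 | 30 | 16 | 28 | 24 | 32 |

The row $k=5$ agrees with [1] except at $d\equiv3\pmod{16}$. The following example explains the difference.

**Example 2.** Take each $p\in\mathbb F_2^5$ as a column $\lceil wt(p_1,p_2,p_3,p_4)/2\rceil$ times. This gives a $[40,5,20]_2$ code with weight enumerator $1+26x^{20}+5x^{24}$. Its minihyper is a cone as in Example 1. Deleting one copy of a repeated column gives a $[39,5,19]_2$ code with $A_{19}=12$.

Juxtaposing $t-1\ge0$ simplex codes, we obtain:

- $[31t+9,5,16t+4]_2$ codes with error coefficient $26$, which are AFER-optimal by Theorem 5;
- $[31t+8,5,16t+3]_2$ codes with error coefficient $12$, which are AFER-optimal by Theorem 7(1).

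The values listed in [1, Table IV] are $27$ and $13$. They rest on [1, Lemma 4], whose statement omits the cones with a nontrivial vertex.

## V. Conclusion

We described all binary Griesmer codes in terms of $2^{h-1}$-divisible codes of length $(h-1)2^h+1$, and we determined the maximum rank of their minihypers. For large odd distances, we found the smallest error coefficient in closed form for more than 98% of the residues in every dimension.

The structure theorem does not enumerate these divisible codes. Nor does it decide, for $s<\sigma(\delta)$, whether the blocks can be placed with total multiplicity at most $s$. Two further questions remain.

- What is $e(n,k,2)$ in general for even $d$, and for lengths with $g(k,d)<n<g(k,d+1)$?
- Does the bound of Theorem 4 hold over every finite field $\mathbb F_q$, with $\lambda_i$ the $q$-ary digits of $\delta$?
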